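# Selfish Risk Avoidance Contains Every Containable Epidemic in a Networked Pandemic Game, but Altruism May Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** A basic question in pandemic policy is how many infections are caused by leaving people to decide for themselves where to go. We study it in a nonatomic game in which each individual commits to a routine of visits to a network of locations, a density-dependent SIR epidemic with reciprocal contacts runs on the result, and selfish individuals minimize their own probability of infection. First, on every network, selfish individuals contain the epidemic whenever a central planner can. Second, no allocation can reduce the new infections of every type of individual by more than half. If all individuals have the same options, or if every routine is a single location, the worst-case price of anarchy is exactly 2. When the options are the paths of an acyclic graph, it is NP-hard for a planner to guarantee a better factor. For total infections with arbitrary types, the worst-case price of anarchy grows as the 2/3 power of the largest reproduction number of a routine. Third, every positive level of altruism admits, in some game, a stable equilibrium that infects almost everyone although selfish individuals would contain the disease. For individuals with the same options, we find the sharp level of exposure below which this cannot happen.

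## I. Introduction

The course of an epidemic depends on where people choose to go, and those choices depend in turn on the epidemic. Brown, Collins, Hill, Barboza, and Hines [1] asked how much is lost when the choices are uncoordinated. In their game each individual selects one of many identical locations and pays for both infection and isolation. They bounded the selfish price of anarchy in terms of the model's parameters, showed that the altruistic price of anarchy is infinite, and suggested that central coordination may be necessary.

In [1] the locations do not interact, and the failure of altruism comes from a fixed cost per inhabited location, so it occurs even without disease. This leaves open how harmful the infection externality itself is, and whether altruism corrects it. To address this, we let each individual choose a *routine* that visits several locations, as in residence-time and mobility-network models [2], [3]. Her need for activity is expressed by the menu of routines available to her. Two features separate this game from selfish routing:

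1. The risk at a location depends on everywhere else its visitors have been, so costs are not separable across locations.
2. The number of infections is not convex in the allocation. A planner may gain by crowding a few people together so that everyone else falls below the epidemic threshold.

We show that selfish behavior nevertheless satisfies an approximate welfare theorem. It attains the best epidemic threshold available to any planner, even one who moves people during the epidemic. It is also within a factor 2 of optimal for suitable welfare weights on the types, whatever the network. The weights are unnecessary when there is one type or when routines are single locations, and in general we determine the order of the unweighted ratio. If individuals also have private costs, such as isolation, these guarantees hold against all reallocations that raise nobody's private cost at its equilibrium value. They do not extend to planners who impose more isolation.

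We then turn to altruism. Altruists can become trapped because the first person to adopt a safer routine would carry infection from one group into another. For one type, we find exactly how dangerous the safest routine must be for such a trap to exist. As the initial infected fraction vanishes, this threshold tends to zero precisely when the altruism level is at least 1/2.

The closest analytical work besides [1] is that of Zhang and Kapoor [8]. In an SIR game with policy-dependent payoffs, they show that equilibria are PPAD-hard to compute for arbitrary contact matrices. For rank-one contact matrices they bound the price of anarchy by a quantity exponential in the reproduction number. Their objective is the payoff of those who escape infection, so their bounds and ours are not directly comparable. Nicolaides et al. [7] study selfish mobility and contagion by simulation, and McVinish et al. [9] find the distribution over patches that minimizes the reproduction number. The form of our results follows selfish routing, where the price of anarchy is independent of topology [4], [5] and can coincide with a hardness threshold [6]. The constant 2 goes back to Kermack and McKendrick's observation that a small epidemic ends as far below threshold as it began above it [10]. Spectral bounds on outbreak size for a fixed network appear in [11]. We use the altruism model of Chen and Kempe [12]; harmful altruism in routing is studied in [13], [14].

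## II. Model

### A. Networked Epidemic Model

Let $E$ be a finite set of locations. There are finitely many *types* $k$, with masses $m_k>0$ summing to 1. Type $k$ has a finite nonempty menu $A_k$ of *routines*, and $A$ is the disjoint union of the menus. Routine $s$ has a nonzero vector $a_s\in\mathbb R_{\ge0}^E$. Its entry $a_{se}$ is the time spent at $e$ multiplied by the square root of the transmission rate there. An *allocation* is a vector $x\in\mathbb R_{\geq 0}^A$ with $\sum_{s\in A_k}x_s=m_k$ for each $k$.

We normalize the recovery rate to 1. The susceptible and infected fractions among the users of $s$ obey

$$\dot S_s=-S_s\,a_s\cdot\ell,\qquad \dot I_s=S_s\,a_s\cdot\ell-I_s,\qquad \ell=\sum_{s}x_sI_sa_s, \tag{1}$$

with $I_s(0)=\eta\in(0,1)$ and $S_s(0)=1-\eta$. Contacts are thus reciprocal: routines $s$ and $s'$ infect each other at the same rate $a_s\cdot a_{s'}$.

The *risk* of $s$ is $p_s:=1-S_s(\infty)=\int_0^\infty I_s\,dt$. Integrating (1) gives

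$$\lambda=\sum_s x_sp_sa_s,\qquad h_s=a_s\cdot\lambda,\qquad p_s=\varphi(h_s), \tag{2}$$

where $\varphi(h):=1-(1-\eta)e^{-h}$. We call $h_s$ the *exposure* of $s$. The social cost is the attack rate $J(x):=\sum_sx_sp_s$. The new infections in type $k$ are $N_k(x):=\sum_{s\in A_k}x_s(p_s-\eta)$, and $N:=\sum_kN_k=J-\eta$.

The reproduction number $R(x)$ is the spectral radius of the next-generation matrix $(x_s\,a_s\cdot a_{s'})_{s,s'}$. Equivalently, it is the largest eigenvalue of $\sum_sx_sa_sa_s^\top$. With $|\cdot|$ the Euclidean norm, we write

$$R^*:=\min_xR(x),\qquad R_{\max}:=\max_s|a_s|^2 .$$

In a *location game*, every routine visits a single location $e$, and its nonzero entry $\sqrt{\beta_e}$ depends only on $e$. The epidemic model of [1] is the case of one type and equal $\beta_e$.

We also consider planners who move people over time. A *schedule* divides each type into finitely many cohorts, without regard to infection status, and assigns each cohort a measurable path of routines from its menu. The dynamics are (1), indexed by cohorts, with time-dependent vectors $a_i(t)$. The definitions of $J$ and $N$ carry over.

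### B. Nonatomic Game

An individual with altruism level $\alpha\in[0,1]$ perceives the cost of routine $s$ as

$$C^\alpha_s(x):=(1-\alpha)\,p_s(x)+\alpha\,\frac{\partial J(x)}{\partial x_s}.$$

A population may contain finitely many altruism levels. An allocation is an *equilibrium* if every individual uses a routine of least perceived cost in her menu. It is a *selfish equilibrium* if this holds with $\alpha=0$ for everyone. The price of anarchy is

$$\mathrm{PoA}:=\sup_{x^*}\frac{J(x^*)}{\min_yJ(y)},$$

where $x^*$ ranges over selfish equilibria and $y$ over allocations.

**Definition 1.** An equilibrium of a one-type population with common altruism level $\alpha$ is *stable* if:

1. every unused routine costs strictly more than the used ones;
2. $\zeta^\top DC^\alpha(x)\,\zeta>0$ for every nonzero $\zeta$ that is supported on the used routines and sums to zero.

This is the standard notion of a regular evolutionarily stable state [15]. It plays the role of the location-by-location condition in [1].

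## III. Our Contributions

Let $z(R)$ be the attack rate of a well-mixed population with reproduction number $R$, that is, the solution of $z=\varphi(Rz)$. For a selfish equilibrium $x^*$ of any game, Theorem 3.6 gives

$$J(x^*)\le z(R^*).$$

Theorem 3.7 gives positive weights $w_k$ such that every allocation $y$ satisfies

$$\sum_kw_kN_k(x^*)\le2\sum_kw_kN_k(y).$$

Theorem 3.9 treats total infections with arbitrary types, and Theorem 3.10 shows that efficient planners cannot guarantee a factor below 2 unless P = NP. Theorem 3.11 shows that altruists can sustain $J\approx1$ even when $R^*\approx0$. We begin with the lemmas on which these results rest.

### A. Foundational Lemmas

For $h>0$ and $r\in(0,1]$, define

$$u(h):=\frac{\varphi(h)}h,\qquad v(r):=\frac{(\eta+(1-\eta)r)(1-r)}r,\qquad \psi(h):=\int_0^h-t^2u'(t)\,dt .$$

**Lemma 3.1.** *Let $h>0$ and $r=1-e^{-h}$, so that $\varphi(h)=\eta+(1-\eta)r$.*

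1. *$\varphi'=1-\varphi<u$, and $u$ decreases strictly from $\infty$ to $0$.*
2. *$\psi(h)=\eta h+(1-\eta)\psi_0$, where $\psi_0:=(2-r)h-2r$ satisfies $r^3/6\le\psi_0\le rh^2/6$.*
3. *$v$ is convex and strictly decreasing, and $v(r)\le u(h)\le v(r/2)$.*
4. *For $R>0$, $z(R)$ is determined by $u(Rz)=1/R$. It increases strictly with $R$ and is at least $2(R-1)/R^2$. If $R<1$, then $z(R)\le\eta/(1-R)$, and $z(1)\to0$ as $\eta\to0$.*

*Proof.* Item 1 holds because $\varphi$ is concave and bounded with $\varphi(0)>0$.

For item 2, integrate $-t^2u'=\varphi-t\varphi'$. Substituting $h=\sum_{n\geq1} r^n/n$ gives $\psi_0=\sum_{n\ge3}\frac{n-2}{n(n-1)}r^n\ge r^3/6$. For the upper bound, write $\psi_0=2r\left(\frac h2\coth\frac h2-1\right)$ and use $t\coth t\le1+t^2/3$.

For item 3, note that $v(r)=\eta/r+1-2\eta-(1-\eta)r$. The inequalities $h\le r/(1-r)$ and $\psi_0\ge0$ give $1-r\le r/h\le1-r/2$. Multiplying by $\eta/r+1-\eta$ yields

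$$v(r)\le u(h)\le(\eta/r+1-\eta)(1-r/2)\le v(r/2).$$

The first two claims of item 4 follow from item 1. The lower bound follows from $1/R=u(Rz)\ge1-Rz/2$. The last two claims follow from $z\le\eta+1-e^{-Rz}\le\eta+Rz$. ∎

The next lemma is a Schur test. It says that the exposures produced by any epidemic on the network obey a quadratic constraint.

**Lemma 3.2.** *For every $x\in\mathbb R^A_{\ge0}$, (2) has a unique solution $\lambda\ge0$, which is smooth in $x$. Used routines have $h_s>0$, and for every $\xi\in\mathbb R^E$,*

$$\sum_{s:\,x_s>0}x_s\,u(h_s)\,(a_s\cdot\xi)^2\le|\xi|^2, \tag{3}$$

*with equality at $\xi=\lambda$. Moreover, the matrix $D:=\sum_sx_s(1-p_s)a_sa_s^\top$ has spectral radius less than 1.*

*Proof.* A solution exists by (1). Take any nonnegative solution. If $x_s>0$ and $a_{se}>0$, then $\lambda_e>0$, so $h_s>0$. By Cauchy–Schwarz,

$$(a_s\cdot\xi)^2\le h_s\sum_{e:\,\lambda_e>0}a_{se}\frac{\xi_e^2}{\lambda_e}.$$

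Multiply by $x_sp_s/h_s$, sum over used $s$, and apply $\sum_sx_sp_sa_{se}=\lambda_e$ to obtain (3). At $\xi=\lambda$ both sides of (3) equal $\sum_sx_sp_sh_s$.

Let $\tilde\lambda$ be a second solution. Applying (3) for $\tilde\lambda$ with $\xi=\lambda$ gives $\sum x_sh_s^2\,(u(\tilde h_s)-u(h_s))\le0$. Adding the symmetric inequality gives

$$\sum x_s(h_s^2-\tilde h_s^2)(u(\tilde h_s)-u(h_s))\le0.$$

Since $u$ is strictly decreasing, $h_s=\tilde h_s$ for all used $s$, and so $\lambda=\tilde\lambda$. Uniqueness and local boundedness imply continuity in $x$.

The claim about $D$ follows from (3) and $1-p_s<u(h_s)$. The Jacobian in $\lambda$ of the map $\lambda-\sum_sx_s\varphi(a_s\cdot\lambda)a_s$ is $\mathrm{Id}-D$, so the implicit function theorem gives smoothness. ∎

A schedule has no final-size equation. In its place we use a logarithmic average in the manner of Donsker and Varadhan [16].

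**Lemma 3.3.** *Consider a schedule whose cohorts $i$ have masses $y_i$ and risks $p_i$. Let $\xi\ge0$ be a unit vector, let $d_i$ be the minimum of $a_s\cdot\xi$ over the menu of cohort $i$, and let $W:=\sum_iy_i(1-p_i)d_i^2$. Then $W<1$ and*

$$\sum_iy_i(1-p_i)d_i^2\,p_i\ge\frac{\eta W}{1-W}. \tag{4}$$

*Proof.* We may assume $W>0$. Put $c_i=(1-p_i)d_i$ and $\Lambda(t)=\sum_iy_ic_id_i\ln I_i(t)$, noting that $I_i(t)\geq\eta e^{-t}>0$. Since $S_i(t)\ge1-p_i$, for almost every $t$ we have

$$\dot\Lambda+W\ \ge\ \sum_{i,j}y_iy_j\,(a_i\cdot a_j)\,c_i^2\frac{I_j}{I_i}\ \ge\ \Big|\sum_iy_ic_ia_i\Big|^2\ \ge\ \Big(\sum_iy_ic_i\,a_i\cdot\xi\Big)^2\ \ge\ W^2 .$$

The second step pairs the terms $(i,j)$ and $(j,i)$ and applies the AM–GM inequality. Jensen's inequality now gives

$$\frac1W\sum_iy_ic_id_i\,I_i(t)\ge e^{\Lambda(t)/W}\ge\eta\, e^{(W-1)t}.$$

Integrating over $t\geq 0$ and using $\int I_i\,dt=p_i<\infty$ proves both claims. ∎

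### B. Characterizing Equilibria

At a selfish equilibrium $x^*$, the used routines of type $k$ share one exposure $h_k^*>0$, which is the least in $A_k$. We write $r_k^*=1-e^{-h_k^*}$. Sums weighted by an allocation run over its used routines.

**Proposition 3.4.** *Selfish equilibria exist and have the following properties.*

1. *For every allocation $y$,*
$$\sum_k(h^*_k)^2\sum_{s\in A_k}y_s\big[u(h_s(y))-u(h_k^*)\big]\le0. \tag{5}$$
2. *Every selfish equilibrium minimizes $\Psi(y):=\sum_sy_s\psi(h_s(y))$, and all selfish equilibria have the same exposures $h^*_k$.*
3. *Suppose there is one type, and let $a^*$ be the point of least norm in the convex hull of the $a_s$. Then $R^*=|a^*|^2$, and every allocation with $\sum_sx_sa_s=a^*$ is a selfish equilibrium with $J=z(R^*)$.*

Item 2 is an epidemic counterpart of the Beckmann potential [17]. Selfish individuals minimize the population average of a convex function of exposure.

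*Proof.* Existence follows from continuity of the costs [15]. Apply (3) to $y$ with $\xi=\lambda^*:=\lambda(x^*)$. We have $a_s\cdot\lambda^*\ge h_k^*$ for all $s\in A_k$, and $|\lambda^*|^2=\sum_km_k(h_k^*)^2u(h_k^*)$. This gives (5).

The definition of $\psi$ and $u'<0$ give

$$\psi(h)-\psi(h_k^*)\ge(h_k^*)^2\big[u(h_k^*)-u(h)\big],$$

with equality only at $h=h_k^*$. Summing and using (5) gives $\Psi(y)\ge\Psi(x^*)$, with equality only if every routine used in $y$ has the equilibrium exposure of its type. This proves item 2.

For item 3, minimality of $a^*$ gives $a_s\cdot a^*\ge|a^*|^2$ for all $s$. Hence $R(y)\ge|a^*|^2$ for all $y$. If $\sum_s x_sa_s=a^*$, then $a_s\cdot a^*=|a^*|^2$ on the support of $x$. The next-generation matrix on that support therefore has all column sums equal to $|a^*|^2$, so $R(x)=|a^*|^2=R^*$. Finally, $\lambda=z(R^*)a^*$ solves (2), and under it the used routines have least exposure. ∎

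To describe altruists, define

$$g(h):=-\frac{u'(h)}{u(h)}=\frac1h-\frac{1-\varphi(h)}{\varphi(h)},\qquad \kappa_\alpha(h):=\varphi(h)+\alpha\,\frac{1-\varphi(h)}{g(h)}.$$

We write $g^0$ and $\kappa^0_\alpha$ for the same functions with $\eta=0$.

**Proposition 3.5.**

1. *$C_s^\alpha=p_s(1+\alpha q_s)$, where $q_s=a_s\cdot\nu$ and $\nu\ge0$ solves*
$$\nu=\sum_sx_sp_s\gamma_sa_s,\qquad\gamma_s:=\frac{(1-p_s)(1+q_s)}{p_s}. \tag{6}$$
*If $h_s>0$, then $q_s-\gamma_sh_s$ has the same sign as $p_sq_s-(1-p_s)/g(h_s)$.*
2. *$g$ decreases strictly from $\infty$ to $0$. For $\alpha\in(0,1]$, the number $h_\alpha:=g^{-1}(\alpha)$ exceeds $1/\alpha-2$. If $\alpha\ge1/2$, then $h_\alpha\to0$ as $\eta\to0$.*
3. *For $\alpha\in(0,1]$, $\kappa_\alpha$ increases strictly on $(0,h_\alpha]$, equals 1 at $h_\alpha$, exceeds 1 beyond $h_\alpha$, and tends to 1 at infinity.*

*Proof.* Differentiating (2) gives $\partial\lambda/\partial x_s=p_s(\mathrm{Id}-D)^{-1}a_s$. Hence $\partial J/\partial x_s=p_s(1+a_s\cdot\nu)$, where

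$$\nu=(\mathrm{Id}-D)^{-1}\sum_{s}x_s(1-p_s)a_s.$$

This vector satisfies (6), and it is nonnegative because $(\mathrm{Id}-D)^{-1}=\sum_{n\geq0} D^n$. The sign statement follows from $q_s/h_s-\gamma_s=q_sg(h_s)-(1-p_s)/p_s$.

Write $p=\varphi(h)$ and $r=1-e^{-h}$. Then

$$-g'=\frac1{h^2}-\frac{1-p}{p^2}=(1-g)^2+\frac{2g-1}p. \tag{7}$$

This is positive because $p^2/(1-p)>r^2/(1-r)=4\sinh^2(h/2)>h^2$. The limits of $g$ are immediate. Next, $g>g^0=1/h-1/(e^h-1)>1/(2+h)$, which gives the lower bound on $h_\alpha$. We also have $g^0=\frac12+\frac1h-\frac12\coth\frac h2<\frac12$, and $g\to g^0$ pointwise as $\eta\to0$. This gives the last claim of item 2.

Item 3 follows from $1-\kappa_\alpha=(1-p)(1-\alpha/g)$ and from $g\sim1/h$ at infinity. ∎

### C. The Worst-Case Cost of Selfish Equilibria

We say that the epidemic is *contained* if its attack rate tends to zero as $\eta\to0$. The first theorem shows that selfish individuals contain it exactly when a planner can.

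**Theorem 3.6.** *In every game, each selfish equilibrium satisfies $J(x^*)\le z(R^*)$, so the epidemic is contained if $R^*\le1$. If $R^*>1$, then every schedule has $J\ge(R^*-1)/R_{\max}$ for every $\eta$.*

*Proof.* Let $R(y)=R^*$, and put $H^2=\sum_km_k(h_k^*)^2$. Then

$$H^2\le\sum_sy_s(a_s\cdot\lambda^*)^2\le R^*|\lambda^*|^2=R^*\sum_km_kh_k^*\varphi(h_k^*).$$

The function $h\varphi(h)$ is concave in the variable $h^2$, since its derivative in that variable is $(u+\varphi')/2$, which decreases. Thus $H^2\le R^*H\varphi(H)$. This says $u(H)\ge1/R^*$, so $H\le R^*z(R^*)$. Concavity of $\varphi$ gives $J(x^*)\le\varphi(H)\le z(R^*)$.

For the second claim, let $\omega$ range over probability vectors on $E$, and define

$$f(x,\omega)=\sum_sx_s\Big(\sum_ea_{se}\sqrt{\omega_e}\Big)^2.$$

This function is continuous and linear in $x$. It is concave in $\omega$, because each $\sqrt{\omega_e\omega_{e'}}$ is. By Perron–Frobenius, $\max_\omega f(x,\omega)=R(x)$. The minimax theorem [18] therefore gives an $\omega$ with $\min_xf(x,\omega)=R^*$.

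Apply Lemma 3.3 with $\xi_e=\sqrt{\omega_e}$. Then $\sum_iy_id_i^2=R^*$ and $d_i^2\le R_{\max}$, so $1>W\ge R^*-R_{\max}J$. ∎

Our main theorem applies on both sides of the threshold.

**Theorem 3.7.** *Let $x^*$ be a selfish equilibrium.*

1. *In every game, the weights $w_k:=(h_k^*)^2\big(1-\eta+4\eta/(r_k^*)^2\big)$ satisfy*
$$\sum_kw_kN_k(x^*)\le2\sum_kw_kN_k(y)$$
*for every allocation $y$.*
2. *With one type, $N(x^*)\le2N(y)$ for every schedule $y$.*
3. *In a location game with any number of types, $N(x^*)\le2N(y)$ for every allocation $y$.*

*In particular, $\mathrm{PoA}\le2$ in cases 2 and 3. The constant 2 is best possible in each statement, even for one type and identical locations.*

By item 1, any allocation leaves some type with at least half of its equilibrium number of new infections.

*Proof.* *Item 1.* Let $r_s=1-e^{-h_s(y)}$. By Lemma 3.1, for each used $s\in A_k$,

$$u(h_s(y))-u(h_k^*)\ \ge\ v(r_s)-v(r_k^*/2)\ \ge\ v'(r_k^*/2)\,(r_s-r_k^*/2).$$

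Since $w_k=-(h_k^*)^2v'(r_k^*/2)$, inequality (5) yields

$$\sum_kw_k\sum_{s\in A_k}y_s(r_s-r_k^*/2)\ge0.$$

Multiplying by $2(1-\eta)$ gives the claim.

*Item 2.* Apply Lemma 3.3 with $\xi=a^*/|a^*|$, and write $J=J(y)<1$. Then $d_i^2=R^*$ and $W=R^*(1-J)$. Since $\sum_iy_ip_i(1-p_i)\le J(1-J)$, inequality (4) gives $J(1-W)\ge\eta$, that is,

$$J-\eta\ge R^*J(1-J).$$

Write $J=\eta+(1-\eta)\bar r$. The last inequality becomes $v(\bar r)\le1/R^*$. Proposition 3.4 and Lemma 3.1 give $1/R^*=u(h^*)\le v(r^*/2)$. Hence $\bar r\ge r^*/2$.

*Item 3.* Let $y_e$ be the mass at location $e$, and let $\rho_e=\beta_ey_e$. The risk at $e$ is $z(\rho_e)$, and at an inhabited location the exposure satisfies $u(h_e)=1/\rho_e$. Define $F(\rho)=\rho\,v^{-1}(1/\rho)$, with $F(0)=0$, and put

$$Q(y)=(1-\eta)\sum_e\frac{F(\beta_ey_e)}{\beta_e}.$$

Lemma 3.1 gives $r_e/2\le v^{-1}(1/\rho_e)\le r_e$, where $r_e=1-e^{-h_e}$. Therefore $Q\le N\le2Q$, and it suffices to show that $x^*$ minimizes $Q$.

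Put $\Delta=\rho-F$. The equation defining $F$ rearranges to $F=(\eta\Delta+F)\Delta$. Thus $\Delta\in[0,1)$ and $\rho=\Delta+\eta\Delta^2/(1-\Delta)$. This expression is convex in $\Delta$ with positive derivative. So $\Delta$ is concave in $\rho$, and $F$ is convex and differentiable.

At $x^*$ each type uses only the locations in its menu with least $\rho_e$. These have least $\partial Q/\partial y_e=(1-\eta)F'(\rho_e)$. This is the first-order condition for minimizing the convex function $Q$.

*Tightness.* Take $n\ge\varepsilon^{-2}$ locations with $\beta_e=n(1+\varepsilon)$, and let $\eta=\varepsilon^4$. The uniform allocation is a selfish equilibrium, with $J=z(1+\varepsilon)\ge2\varepsilon/(1+\varepsilon)^2$. A planner can fill $n-1$ locations to $\rho_e=1-\varepsilon^2$, where the risk is at most $\varepsilon^2$, and put the remaining mass in the last location. That mass is at most $\varepsilon+1/n$, so the planner achieves $J\le\varepsilon+2\varepsilon^2$. Now let $\varepsilon\to0$. ∎

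We next add costs other than infection.

**Corollary 3.8.** *Suppose that type $k$ pays $c_s(x)+\theta_kp_s(x)$ for routine $s$, where $\theta_k>0$ and $c_s$ is arbitrary. Let $x$ be a Nash equilibrium with finite costs. Form a new game in which the users of each used routine $s\in A_k$ are a separate type, with menu $\{s'\in A_k:c_{s'}(x)\le c_s(x)\}$. Then $x$ is a selfish equilibrium of the new game, so Theorems 3.6 and 3.7 apply to it.*

*Proof.* If $c_{s'}(x)\le c_s(x)$ and $p_{s'}(x)<p_s(x)$, the users of $s$ would deviate. ∎

For example, consider an equilibrium of the game in [1] that spreads the population evenly over $n$ locations. It has at most twice the new infections of any allocation on those locations. Any inefficiency beyond a factor 2 is therefore due to the number of locations inhabited.

In general the weights in Theorem 3.7 cannot be dropped, because a small group can seed an outbreak in a large one. The next theorem determines the size of this effect.

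**Theorem 3.9.** *Every game satisfies $\mathrm{PoA}\le1+(R_{\max}+3)^{2/3}$. There are games with two types, two locations, and arbitrarily large $R_{\max}$ in which $\mathrm{PoA}\ge R_{\max}^{2/3}/30$.*

*Proof.* Write $B=R_{\max}$. Let $y$ be an allocation, and let $P=J(y)\ge\eta$. By (2), $|\lambda|\le\sqrt B\,P$. Hence $h_s\le BP$ and $\sum_sy_sp_sh_s=|\lambda|^2\le BP^2$. Since $h\le(1+h)(1-e^{-h})\le(1+h)\varphi(h)$, we also have $\sum_sy_sh_s\le P+BP^2$. Lemma 3.1 now gives

$$\Psi(y)\le\eta(P+BP^2)+\frac{B^2P^3}6\le\eta P+\frac{(B+3)^2P^3}6 .$$

Let $N^*=N(x^*)$. The same lemma, together with $h\geq r$ and Jensen's inequality, gives $\Psi(x^*)\ge\eta N^*+(N^*)^3/6$. Since $\Psi(x^*)\le\Psi(y)$, either $N^*\le P$ or $N^*\le(B+3)^{2/3}P$. In both cases $J(x^*)=\eta+N^*\le(1+(B+3)^{2/3})P$.

For the lower bound, let $\varepsilon$ be small, $\eta=\varepsilon^2$, and $L=\sqrt{5/\varepsilon}$. Type 1 has mass $\varepsilon$ and routines $(2L,0)$ and $(L,\varepsilon^{-1/3})$. Type 2 has the single routine $(0,1)$. Thus $R_{\max}=20/\varepsilon$.

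Put all of type 1 on its second routine, and let $p$ be its risk. Then $L\lambda_1=5p$, so $p\ge1-e^{-5p}\ge5p/(1+5p)$, which gives $p\ge4/5$. Also,

$$\lambda_2=\varepsilon^{2/3}p+(1-\varepsilon)\varphi(\lambda_2)\le2. \tag{8}$$

On $[0,2]$ we have $h-\varphi(h)\ge h^2/6-\eta$, so (8) gives $\lambda_2^2\le12\varepsilon^{2/3}$. Hence $\varepsilon^{-1/3}\lambda_2<4\le L\lambda_1$, and the allocation is a selfish equilibrium.

Using $\varphi(h)\ge h-h^2/2$ in (8) gives $\varepsilon\lambda_2+\lambda_2^2/2\ge\frac45\varepsilon^{2/3}$. For small $\varepsilon$ this implies $\lambda_2\ge\varepsilon^{1/3}$ and $J\ge\varepsilon^{1/3}/2$. Moving type 1 to its first routine gives $J\le\varepsilon+z(1-\varepsilon)\le2\varepsilon$. Therefore $\mathrm{PoA}\ge\varepsilon^{-2/3}/4\ge R_{\max}^{2/3}/30$. ∎

We now ask whether a planner can recover the factor 2 efficiently. A *path game* is a one-type game whose routines are the source–sink paths of a directed acyclic graph. Each arc carries a nonnegative rational vector, $a_s$ is the sum of these vectors along the path, and $\eta$ is rational. Allocations are given as lists of paths with their masses.

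**Theorem 3.10.** *In path games, a selfish equilibrium can be computed in polynomial time. For every fixed $\delta\in(0,1)$, it is NP-hard to compute an allocation $y$ with $J(y)\le(2-\delta)\min J$.*

Thus, unless P = NP, no polynomial-time planner has a better worst-case guarantee on these games than selfish behavior.

*Proof.* By Proposition 3.4, it suffices to minimize $|\sum_sx_sa_s|^2$ over unit flows and decompose the optimal flow into paths. This is a convex quadratic program, which can be solved exactly in polynomial time [19].

For hardness, take a 3-CNF formula with $n$ variables. Fix a small rational $\varepsilon>0$, and put $R=(1+\varepsilon)^2$, $\tau=\varepsilon/n$, and $\eta=\varepsilon^4$. There are two special locations and one location for each literal. The routines are of two kinds:

- A *light* routine chooses a truth assignment. It has entry $1+\varepsilon$ at the first special location and $\tau$ at every false literal.
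- A *heavy* routine chooses one literal from each clause. It has entry $1+\varepsilon$ at the second special location and adds $R/\tau$ at each chosen literal.

Two chains of parallel arcs represent this menu. Any two routines have inner product at least $R$, except for a light and a heavy routine whose chosen literals are all true. Such a pair is orthogonal, and it exhibits a satisfying assignment.

Suppose that the support of $y$ contains no orthogonal pair. Then $h_s\ge RJ(y)$ for all used $s$, so $J(y)\ge\varphi(RJ(y))$. Hence

$$J(y)\ge z(R)\ge4\varepsilon-O(\varepsilon^2).$$

Suppose instead that the formula is satisfiable, and choose an orthogonal pair. Its light routine has squared norm at most $R+\varepsilon^2$. Give that routine mass $(1-\varepsilon^2)/(R+\varepsilon^2)$, and put everyone else on the heavy routine. The light routine then has risk at most $z(1-\varepsilon^2)\le\varepsilon^2$, so

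$$\min J\le2\varepsilon+O(\varepsilon^2).$$

The implied constants are absolute. For $\varepsilon$ small in terms of $\delta$, every $(2-\delta)$-approximate allocation for a satisfiable formula therefore contains an orthogonal pair. ∎

### D. The Worst-Case Cost of Altruistic Equilibria

The last theorem shows that $h_\alpha$ is the sharp threshold for altruism to create new equilibria, and that these equilibria can be nearly as bad as possible.

**Theorem 3.11.** *Consider games with one type, and let $\alpha\in(0,1]$.*

1. *Suppose that all altruism levels are at most $\alpha$. If some routine, used or not, has exposure at most $h_\alpha$ at an equilibrium, then that equilibrium is a selfish equilibrium. In particular, every equilibrium is selfish if $R_{\max}\le1/\alpha-2$.*
2. *For all $\eta,\varepsilon\in(0,1)$, there is a game with two locations, three routines, and $R^*\le\varepsilon$ with the following property. A population with common altruism level $\alpha$ has a stable equilibrium with $J\ge1-\varepsilon$, at which some routine has exposure at most $h_\alpha+\varepsilon$.*
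3. *If $\alpha>1/2$, then for all sufficiently small $\eta$ the game in item 2 can be chosen so that an unused routine has exposure at most $\varepsilon$, and so that $R_{\max}$ is bounded in terms of $\alpha$ and $\varepsilon$ alone.*

In the games of item 2, selfish individuals have $J\le\eta/(1-\varepsilon)$ by Theorem 3.6. In item 3 the altruists decline a routine that is almost safe for its user and that would end the epidemic if everyone adopted it.

*Proof.* *Item 1.* Let $s_-$ be a routine of least exposure, with ties broken by largest $q$. Let $s_+$ be a used routine of greatest exposure, with ties broken by smallest $q$. We use subscripts $\pm$ for their quantities. If $h_-=h_+$, the equilibrium is selfish, so assume $h_-<h_+$.

If $s$ is used and $h_{s'}<h_s$, then $q_{s'}>q_s$. Otherwise $s'$ would be strictly cheaper than $s$ at every altruism level. It follows that every used $s$ satisfies

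$$p_-\le p_s\le p_+,\qquad q_-\ge q_s\ge q_+,$$

and hence $\gamma_+\le\gamma_s\le\gamma_-$. Comparing (6) with (2) gives $\gamma_+\lambda\le\nu\le\gamma_-\lambda$ in each coordinate. Therefore

$$q_-\le\gamma_-h_-,\qquad q_+\ge\gamma_+h_+.$$

Since $q_->q_+\ge0$, we have $h_->0$.

Let $\alpha'$ be the altruism level of a user of $s_+$. It is positive because $p_+>p_-$. Item 1 of Proposition 3.5 and the equilibrium condition give

$$\kappa_{\alpha'}(h_+)\le C^{\alpha'}_{s_+}\le C^{\alpha'}_{s_-}\le\kappa_{\alpha'}(h_-).$$

By item 3 of that proposition, this forces $h_->h_{\alpha'}\ge h_\alpha$. The last claim follows from $h_s\le R_{\max}$ and $h_\alpha>1/\alpha-2$.

*A construction for items 2 and 3.* Let $x=(1-\varepsilon/2,\ \varepsilon/2,\ 0)$, and fix $\delta>0$ with $2\delta^2\le\varepsilon$. Given $h_1>h_2>0$ with $\kappa_\alpha(h_1)=\kappa_\alpha(h_2)$, put $p_i=\varphi(h_i)$ and $b_i^2=h_i/(x_ip_i)$ for $i=1,2$. The routines are

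$$a_1=(b_1,0),\qquad a_2=(0,b_2),\qquad a_3=(\delta,\delta).$$

Then $R^*\le|a_3|^2\le\varepsilon$. At $x$, equation (2) is solved by $\lambda_i=\sqrt{x_ip_ih_i}$, so routine $i$ has exposure $h_i$. If $p_1\ge1-\varepsilon/2$, then $J(x)\ge1-\varepsilon$.

While routine 3 is unused, the two locations do not interact. Equation (6) gives $q_i=\gamma_ih_i$, so

$$q_i=\frac{1-p_i}{p_i\,g(h_i)},\qquad C_i^\alpha=\kappa_\alpha(h_i)\qquad(i=1,2).$$

The two used routines therefore have equal costs. Since $\nu_2=q_2/b_2$, routine 3 is strictly more costly if

$$\varphi(\delta\lambda_1)\Big(1+\frac{\alpha\delta q_2}{b_2}\Big)>\kappa_\alpha(h_1). \tag{9}$$

Differentiating $u(h_i)=1/(b_i^2x_i)$ gives $dh_i/dx_i=1/(x_ig(h_i))$. The second condition of Definition 1 is therefore

$$\frac{\kappa_\alpha'(h_1)}{x_1g(h_1)}+\frac{\kappa_\alpha'(h_2)}{x_2g(h_2)}>0,\qquad\text{where}\quad\kappa_\alpha'=(1-\varphi)\Big(1-\frac\alpha g-\frac{\alpha g'}{g^2}\Big). \tag{10}$$

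It remains to choose $h_1$ and $h_2$ so that (9) and (10) hold.

*Item 2.* Fix $\eta$ and let $h_1\to\infty$. Then $p_1\to1$, and $\kappa_\alpha(h_1)\to1$ from above. Since $\kappa_\alpha(h_\alpha)=1$ and $\kappa'_\alpha(h_\alpha)>0$, we can choose $h_2\to h_\alpha$ with $\kappa_\alpha(h_2)=\kappa_\alpha(h_1)$.

Now $\lambda_1\to\infty$, and $q_2/b_2$ has a positive limit, so (9) eventually holds. The second term of (10) has a positive limit. The first term is $O(h_1^2e^{-h_1})$, because $g\sim1/h$ and $0<-g'\le1/h^2$. So (10) eventually holds as well.

*Item 3.* We have $g^0<1/2<\alpha$ and $g^0(0+)=1/2$. Hence $\kappa^0_\alpha>1$, with limit $2\alpha$ at zero and limit 1 at infinity. Fix $h_1$ such that

$$1-e^{-h_1}\ge1-\varepsilon/2\qquad\text{and}\qquad\mu:=\kappa_\alpha^0(h_1)<2\alpha.$$

Decrease $\delta$ if necessary so that $\delta(\sqrt{h_1}+1)\le\varepsilon$, and let $\eta\to0$.

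For each sufficiently small fixed $h>0$, we eventually have $h_\alpha<h$ and

$$\kappa_\alpha(h_\alpha)=1<\kappa_\alpha(h_1)<\kappa_\alpha(h).$$

By the intermediate value theorem, we can choose $h_2\to0$ with $\kappa_\alpha(h_2)=\kappa_\alpha(h_1)$. Then $p_2\to0$ and $g(h_2)\to\alpha/\mu>1/2$, so $q_2\to\infty$.

The bound $b_i^2\le(1+h_i)/x_i$ shows that $R_{\max}$ stays bounded. Since $\lambda_1$ is bounded away from zero, (9) eventually holds. By (7), $-g'(h_2)\to\infty$. So the second term of (10) tends to infinity while the first stays bounded. Finally, routine 3 has exposure $\delta(\lambda_1+\lambda_2)\le\varepsilon$ for small $\eta$. ∎

## IV. Conclusion

When contacts are reciprocal and individuals choose among routines by risk alone, selfish behavior contains every epidemic that a planner could contain, and no allocation can reduce the new infections of every type by more than half. The same individuals, acting on their true marginal effect on others, can sustain an outbreak that selfishness would have prevented. In this model, a planner who seeks more than a factor 2 must favor some groups over others, or must do more than rearrange people among their existing options.
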